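# Minimax rates in nonparametric regression with long-range dependent errors: ρ-dependent and α-dependent designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression on $[0,1]$ with Gaussian errors whose covariances are $O(k^{-\gamma})$, $0<\gamma<1$. The design is stationary, and its coefficients $\rho(k)$ or $\alpha(k)$, defined through intervals as in Caron Parte, Dedecker and Michel (2026), decay polynomially. For Hölder functions of any regularity and the empirical quadratic loss, with no condition on the marginal law of the design, we determine the minimax rate up to a power of $\log n$. It is always faster than the rate obtained by these authors, and it can be polynomially slower than for an i.i.d. design. This happens even when $\rho(k)$ times the autocovariance of the errors is summable, so their Proposition 4.1 is false as stated. We give a corrected variance bound, and show that the penalty they conjecture is not uniformly consistent under their condition.

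## 1 Introduction

We observe $n$ couples $(X_i,Y_i)$ satisfying
$$Y_i=f^*(X_i)+\varepsilon_i, \tag{1}$$
where the design $(X_i)_{i\ge1}$ is strictly stationary with values in $I=[0,1]$. Given $\mathbf X_n=(X_i)_{i\le n}$, the errors form a centered Gaussian vector such that, for some $c>0$ and $\gamma\in(0,1)$,
$$|\mathrm{Cov}(\varepsilon_i,\varepsilon_j\mid\mathbf X_n)|\le c\,(1+|i-j|)^{-\gamma}. \tag{2}$$
The function $f^*$ has Hölder regularity $s$. We ask how the best rate of estimation depends on the memory of the design.

Two extreme cases are classical when the covariances are exactly of order $k^{-\gamma}$. For a regular deterministic design, the quadratic risk is of order $n^{-2s\gamma/(2s+\gamma)}$ (Hall and Hart, 1990; Wang, 1996). For an i.i.d. design independent of the errors, it is of order $n^{-\theta_0}$ (Efromovich, 1999; Yang, 2001), where
$$\theta_0=\min\Big(\gamma,\frac{2s}{2s+1}\Big).$$
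Mielniczuk and Wu (2004) and Kulik and Lorek (2011) studied kernel estimators when the design is a linear process. In the latter paper, the memory of a Gaussian design has no effect on the order of the risk for $f^*$. Deb and Mukherjee (2024) give upper bounds for slowly mixing observations.

Caron Parte, Dedecker and Michel (2026), cited below as [CDM], extend the method of Caron et al. (2021). They show that penalized piecewise polynomials reach the rate $n^{-2s\gamma/(2s+\gamma)}$ for every design. They measure the dependence of a stationary design by two coefficients, $\alpha(k)$ and $\rho(k)$. For stationary errors independent of the design, with autocovariance $\gamma_\varepsilon$, their Proposition 4.1 states that the condition
$$D=\sum_{k\ge0}|\gamma_\varepsilon(k)|\rho(k)<\infty \tag{3}$$
makes the variance of the regressogram with $m$ cells $O(m/n+n^{-\gamma})$. This would give the rate $n^{-\theta_0}$ for $s\le1$. It also leads them to conjecture a penalty whose main term is linear in $m$.

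Our first result is the minimax exponent over designs with polynomially decaying $\rho(k)$, for every $s$ and $\gamma$. It shows that (3) does not give the rate $n^{-\theta_0}$, whatever the estimator. For instance, take a fractional Gaussian noise with $\gamma=4/5$. We build one ergodic design with uniform marginal and $\rho(k)=O(k^{-1/4})$ for which the minimax risk over Lipschitz functions is at least of order $n^{-23/36}(\log n)^{-2}$, whereas $\theta_0=24/36$. No design with this decay is worse by more than a power of $\log n$.

Our second result is the minimax exponent when $\alpha(k)$ decays polynomially. It determines, up to logarithms, how far Corollary 3.5 of [CDM] can be improved. It also separates weak dependence from mixing: when $s<\gamma<1/2$, summable strong mixing coefficients give the exponent $\theta_0$, and summable coefficients $\alpha(k)$ do not.

All results concern the empirical loss of [CDM], and the classes put no restriction on the marginal law. We know of no earlier minimax result for these classes.

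Section 2 fixes the notation and Section 3 states the minimax rates. Section 4 returns to regressograms and their penalty. The proofs are in the appendix.

## 2 Regression with a weakly dependent design

### 2.1 Statistical model and notation

The loss is the square of the empirical norm, $\|g\|_n^2=n^{-1}\sum_{i\le n}g(X_i)^2$. For $s\in(k,k+1]$ with $k$ an integer, $\mathcal H_s(L)$ is the set of $k$ times differentiable functions on $I$ such that $|g^{(k)}(x)-g^{(k)}(y)|\le L|x-y|^{s-k}$. We fix an integer $r\ge0$ with $s\le r+1$.

By *fractional errors* we mean a fractional Gaussian noise with Hurst index $1-\gamma/2$, independent of the design, whose variance is fixed and small enough for (2) to hold. Its autocovariance is bounded below by a positive multiple of $(1+k)^{-\gamma}$, and its spectral density by a positive multiple of $|\lambda|^{\gamma-1}$ on $[-\pi,\pi]$ (Beran, 1994, Chapter 2).

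We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on the fixed parameters. We write $x\preceq y$ if $x\lesssim(\log n)^{C'}y$ for a numerical constant $C'$. Throughout, $n$ is large enough in terms of the fixed parameters.

### 2.2 Classes of random designs

Following [CDM], and in the spirit of Dedecker and Prieur (2005), let
$$\alpha(k)=\sup_J|\mathrm{Cov}(\mathbf 1_{X_1\in J},\mathbf 1_{X_{k+1}\in J})|,\qquad \rho(k)=\sup_J\frac{|\mathrm{Cov}(\mathbf 1_{X_1\in J},\mathbf 1_{X_{k+1}\in J})|}{\mathrm{Var}(\mathbf 1_{X_1\in J})},$$
where $J$ runs over intervals and $0/0=0$. Fix $A>0$. The classes $\mathcal D_\alpha(a)$ and $\mathcal D_\rho(b)$ consist of the strictly stationary $I$-valued sequences such that, for all integers $T\ge1$,
$$\sum_{T\le k<2T}\alpha(k)\le AT^{1-a},\qquad\text{respectively}\qquad\sum_{T\le k<2T}\rho(k)\le AT^{1-b}.$$
These conditions hold if $\alpha(k)\le Ak^{-a}$, respectively $\rho(k)\le Ak^{-b}$. For $a=1$ or $b=1$ they also cover summable coefficients. Note that $\mathcal D_\rho(b)\subset\mathcal D_\alpha(b)$, and that $D$ is bounded over $\mathcal D_\rho(b)$ when $b+\gamma>1$.

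The minimax risk over a class $\mathcal D$ is
$$\mathcal R_n(\mathcal D)=\inf_{\hat f}\,\sup\,\mathbb E\|\hat f-f^*\|_n^2 .$$
The supremum is over designs in $\mathcal D$, conditionally Gaussian errors satisfying (2), and $f^*\in\mathcal H_s(L)$.

## 3 Bounding the minimax risk

### 3.1 ρ-dependent designs

Define
$$e_1=2sx,\qquad e_2=1-x-(1-\gamma)t,\qquad e_3=\frac{1+(2s-2)x+\max(x,b)+(b+\gamma-1)t}{2},$$
and let
$$\tau=\min_{(x,t):\ 0\le\gamma t\le2sx}\max(e_1,e_2,e_3),\qquad\theta_\rho(b)=\min(\theta_0,\tau).$$
Thus $\tau$ is the value of a small linear program. In the least favorable design, $n^{-x}$ is the spatial resolution and $n^t$ is the length of the time blocks over which the design repeats itself.

**Theorem 3.1.** *For all $s>0$, $\gamma\in(0,1)$ and $b\in(0,1]$,*
$$n^{-\theta_\rho(b)}\lesssim\mathcal R_n(\mathcal D_\rho(b))\preceq n^{-\theta_\rho(b)}.$$
*The lower bound holds for fractional errors and one design law, which depends on $n$ and may be known to the statistician. The upper bound is attained by an estimator that depends only on $\gamma$ and $r$.*

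**Corollary 3.1.**

1. *One always has $\theta_\rho(1)=\theta_0$.*
2. *If $b<\min\big(2s(1-\gamma),\frac1{2s+1}\big)$, then $\theta_\rho(b)<\frac{2s}{2s+1}$.*
3. *If $s=1$ and $\gamma\ge2/3$, then $\theta_\rho(b)=\theta_0$ if and only if $b\ge\min(2(1-\gamma),1/3)$.*
4. *If $s=1$ and $\gamma=4/5$, then $\theta_\rho(1/4)=23/36$.*

Suppose that $s>1/2$ and $\gamma>2s/(2s+1)$. By Item 2, there is an interval of values $b>1-\gamma$ for which (3) holds on $\mathcal D_\rho(b)$ and no estimator has the i.i.d. design rate over this class.

### 3.2 α-dependent designs

Here the exponent has a closed form:
$$\theta_\alpha(a)=\min\Big\{\gamma,\ \frac{2s}{2s+1},\ \frac{2s(a+\gamma)}{2s(1+a)+\gamma},\ \frac{2s\gamma}{s(2-a)_++\gamma}\Big\}.$$
We denote the last two terms by $\theta_1(a)$ and $\theta_2(a)$.

**Theorem 3.2.** *For all $s>0$, $\gamma\in(0,1)$ and $a>0$,*
$$n^{-\theta_\alpha(a)}\lesssim\mathcal R_n(\mathcal D_\alpha(a))\preceq n^{-\theta_\alpha(a)}.$$
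*The last two assertions of Theorem 3.1 remain valid, with the same estimator.*

Each of the four terms exceeds $2s\gamma/(2s+\gamma)$. Hence any polynomial decay of $\alpha(k)$ or $\rho(k)$ allows a polynomial improvement on the rate of [CDM]. Here are three examples of exponents.

| $s$ | $\gamma$ | Class | [CDM] | Minimax | I.i.d. design |
|---|---|---|---|---|---|
| $1$ | $4/5$ | $\mathcal D_\rho(1/4)$ | $4/7$ | $23/36$ | $2/3$ |
| $2$ | $4/5$ | $\mathcal D_\alpha(1/5)$ | $2/3$ | $5/7$ | $4/5$ |
| $1/4$ | $2/5$ | $\mathcal D_\alpha(1)$ | $2/9$ | $4/13$ | $1/3$ |

**Remark 3.1.** If the strong mixing coefficients of the design are summable, the risk of the same estimator is $\preceq n^{-\theta_0}$ (see Section A.5). In contrast, $\theta_\alpha(1)=2s\gamma/(s+\gamma)<\theta_0$ when $s<\gamma<1/2$.

Corollary 3.5 of [CDM] allows the design to leave $I$, and contains an additional term $n^{-a}$. This term cannot be improved.

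**Corollary 3.2.** *Enlarge $\mathcal D_\alpha(a)$ to real-valued designs with $\mathbb P(X_1\in I)\ge1/2$. Require the regularity of $f^*$ on $I$ only, and average the loss over the observations falling in $I$ (the loss is zero if there are none). Then the minimax risk is $\gtrsim n^{-\min(a,\theta_\alpha(a))}$ and $\preceq n^{-\min(a,\theta_\alpha(a))}$.*

### 3.3 Two designs that do not depend on $n$

The loss with respect to i.i.d. designs persists for a fixed law with uniform marginal.

**Corollary 3.3.** *Let the errors be fractional. In each case below, there is a stationary ergodic design with uniform marginal and the stated properties.*

1. *For $s=1$ and $\gamma=4/5$: $\rho(k)=O(k^{-1/4})$, so that (3) holds, and*
$$\inf_{\hat f}\sup_{f^*\in\mathcal H_1(L)}\mathbb E\|\hat f-f^*\|_n^2\gtrsim n^{-23/36}(\log n)^{-2}.$$
2. *For $s<\gamma<1/2$: $\sum_k\alpha(k)<\infty$, and*
$$\inf_{\hat f}\sup_{f^*\in\mathcal H_s(L)}\mathbb E\|\hat f-f^*\|_n^2\gtrsim n^{-2s\gamma/(s+\gamma)}(\log n)^{-2}.$$

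## 4 Discussion on the penalty

Let $\hat f_m=\mathrm{Proj}_{S_m}(Y)$ be the regressogram on the regular partition of size $m$, and let $\mathcal V(m)=\mathbb E\|\mathrm{Proj}_{S_m}(\varepsilon)\|_n^2$. For the first design of Corollary 3.3, Proposition 4.1 of [CDM] would give a risk $O(n^{-2/3})$ with $m\asymp n^{1/3}$. That proposition is therefore false as stated.

The gap is in the last step of its proof, where the number of observations in a cell is given a binomial variance. If $\sum_k\rho(k)<\infty$, the step is repaired by a factor $1+2\sum_{k\ge1}\rho(k)$. The next result describes what happens otherwise.

**Theorem 4.1.** *Let $1-\gamma<b<1$. For every design in $\mathcal D_\rho(b)$, all errors satisfying (2) and all $m\le n$,*
$$\mathcal V(m)\lesssim\Big(\frac mn\Big)^{\frac{b+\gamma}{1+b}}+n^{-\gamma}.$$
*Conversely, let the errors be fractional. There is a constant $C$ such that, whenever $Cn^b\le m\le n$, the reverse inequality holds for some design in $\mathcal D_\rho(b)$ with uniform marginal, depending on $m$ and $n$.*

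The exponent $(b+\gamma)/(1+b)$ lies strictly between the exponents $\gamma$ and $1$ of the two penalty shapes in [CDM]. Their conjectured penalty, equation (18) there, is
$$\mathrm{pen}(m)=\kappa_1\frac mn+\kappa_2\frac{\log m}{n^\gamma}. \tag{4}$$
Its constants depend on the design only through $D$.

**Corollary 4.1.** *Let $1-\gamma<b<1$, let the errors be fractional, and let $f^*=0$. Let $\hat m$ minimize $\|Y-\hat f_m\|_n^2+\mathrm{pen}(m)$ over $m\le n$, with the penalty (4). For any fixed $\kappa_1,\kappa_2\ge0$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal D_\rho(b)}\mathbb E\|\hat f_{\hat m}-f^*\|_n^2>0 .$$

Our examples do not affect Section 3 of [CDM]. They also leave open the behavior of (4) for the particular Gaussian-driven design of their Experiment 11.

## A Proofs

### A.1 A family of designs

The construction combines three devices. The design occasionally stays at one point for a long time, as does the chain of Doukhan, Massart and Rio (1994). The other observations avoid a random, finely divided half of the space, so they cannot correct the errors made there. Finally, an independent leading digit is added, as in the autoregression of Andrews (1984). This last operation reduces the interval coefficients without helping to estimate a periodic function.

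Let $N$ be the power of two with $2n\le N<4n$. The parameters are a power of two $T\le n/4$, integers $K,M\ge1$, and numbers $w\in(0,1]$ and $p\in[0,1]$. Cut $[0,1)$ into $2K$ equal *slots*. A *stretch* $(X_1,\dots,X_N)$ is generated as follows.

1. Draw a fair parity $\eta\in\{0,1\}$. The slots of parity $\eta$ are *active*, and the others are *idle*.
2. Cut $\{1,\dots,N\}$ into blocks of length $T$. Independently, each block is *frozen* with probability $w$.
3. In a frozen block, all the $Z_i$ equal a single uniform variable on $[0,1)$, drawn independently for each block.
4. Elsewhere, the $Z_i$ are independent given $\eta$. Each equals $0$ with probability $1-p$, and is otherwise uniform on the union of the active slots.
5. Set $X_i=(\xi_i+Z_i)/M$, where the $\xi_i$ are i.i.d. uniform on $\{0,\dots,M-1\}$ and independent of the rest.

Concatenating independent stretches and applying a uniform random shift gives a stationary design. If $p=1$ or $w=1$, every $X_i$ is uniform, even conditionally on the shift.

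**Lemma A.1.** *Let $k\ge1$. If $p=0$, then $\alpha(k)\le wM^{-2}\mathbf 1_{k<T}$. If $p>0$ and $w\le1/2$, then*
$$\rho(k)\le\frac{6w}{pM}\mathbf 1_{k<T}+\frac p{KM}\mathbf 1_{k<N}.$$
*The corresponding covariance bounds also hold conditionally on the shift.*

*Proof.* The marginal law does not depend on the shift, so we may condition on it. View $[0,1)$ as a circle. Let $J$ be an arc of length $\lambda=\lambda_0+\lambda_1$, where $\lambda_\eta$ is its length within the slots of parity $\eta$. Then $|\lambda_0-\lambda_1|\le\min(\lambda,1/(2K))$. Put
$$q_\eta=(1-p)\mathbf 1_{0\in J}+2p\lambda_\eta,\qquad\nu_\eta=w\lambda+(1-w)q_\eta,\qquad\nu=\mathbb E\nu_\eta=\mathbb P(Z_1\in J)\ge p\lambda .$$

Consider the covariance of $\mathbf 1_J(Z_i)$ and $\mathbf 1_J(Z_j)$ for $i\ne j$. It vanishes if $i$ and $j$ lie in different stretches. In different blocks of one stretch, it equals
$$\mathrm{Var}(\nu_\eta)\le p^2(\lambda_0-\lambda_1)^2\le p\nu/(2K).$$
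In the same block, one adds the mean conditional variance, given $\eta$, of a variable equal to $\mathbf 1_J(U)$ if the block is frozen at $U$ and to $q_\eta$ otherwise. This additional term is at most
$$w\,\mathbb E(\mathbf 1_J(U)-q_\eta)^2\le w\min(1,\lambda+\mathbb Eq_\eta).$$
If $w\le1/2$, then $\lambda+\mathbb Eq_\eta\le3\nu/p$. The covariance is unchanged when $J$ is replaced by its complement, and $\min(\nu,1-\nu)\le2\nu(1-\nu)$. This proves the bounds with $M=1$, for all arcs.

Now let $J$ be an interval. The number of $j\in\{0,\dots,M-1\}$ with $(j+z)/M\in J$ has the form $j_0+\mathbf 1_{J'}(z)$, where $J'$ is an arc and $0\le j_0<M$. So the covariances of the $\mathbf 1_J(X_i)$ at nonzero lags are those of the $\mathbf 1_{J'}(Z_i)$ divided by $M^2$. Moreover, with $\nu=\mathbb P(Z_1\in J')$,
$$\mathrm{Var}(\mathbf 1_J(X_1))=M^{-2}(j_0+\nu)(M-j_0-\nu)\ge\nu(1-\nu)/M.\qquad\square$$

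Let $\Sigma$ be the covariance matrix of $n$ fractional errors. Suppose that $y\in\mathbb R^n$ is the restriction of a finitely supported sequence $\tilde y$ equal to $c_B$ on each of a family of consecutive blocks $B$ of length $T$. Then
$$y^t\Sigma^{-1}y\lesssim T^\gamma\sum_Bc_B^2 . \tag{5}$$
Indeed, $y^t\Sigma^{-1}y=\sup_z(z^ty)^2/z^t\Sigma z$. By Parseval, Cauchy–Schwarz and the lower bound on the spectral density, this is at most a constant times
$$\int_{-\pi}^\pi\Big|\sum_j\tilde y_je^{ij\lambda}\Big|^2|\lambda|^{1-\gamma}d\lambda\le\int_{-\pi}^\pi|\hat c(T\lambda)|^2\min(T,\pi/|\lambda|)^2|\lambda|^{1-\gamma}d\lambda,$$
where $\hat c$ is the Fourier series of $(c_B)$. On the set $2\pi j\le T|\lambda|\le2\pi(j+1)$, the integral of $|\hat c(T\lambda)|^2$ is $\lesssim T^{-1}\sum c_B^2$, and the remaining factor is $\lesssim T^{1+\gamma}(1+j)^{-1-\gamma}$. Summing over $j\ge0$ gives (5).

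**Lemma A.2.** *Let the errors be fractional, and assume that $KT\lesssim nw$. There is a prior on $\mathcal H_s(L)$ such that, given any shift that places $\{1,\dots,n\}$ in a single stretch, every estimator has Bayes risk*
$$\gtrsim\min\big(w(KM)^{-2s},\ KT^{1-\gamma}/n\big).$$
*Such shifts have total probability at least $1/2$.*

*Proof.* Let $\varphi$ be smooth and supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. For $\omega$ uniform on $\{0,1\}^{2K}$, set
$$f_\omega(x)=\delta\sum_{k=1}^{2K}\omega_k\,\varphi(2K\{Mx\}-k+1),$$
where $\{\cdot\}$ is the fractional part. These functions lie in $\mathcal H_s(L)$ if $\delta(KM)^s$ is small enough.

The vectors $y_k=(\varphi(2KZ_i-k+1))_{i\le n}$ have disjoint supports. Changing $\omega_k$ changes the conditional law of $Y$ by at most $\frac\delta2(y_k^t\Sigma^{-1}y_k)^{1/2}$ in total variation. Conditionally on all the variables defining the design, Assouad's argument (Tsybakov, 2009, Section 2.7) therefore bounds the Bayes risk from below by
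$$\frac{\delta^2}{8n}\sum_k|y_k|^2\Big(1-\frac\delta2\sqrt{y_k^t\Sigma^{-1}y_k}\Big)_+ . \tag{6}$$

Put $\mu=nw/(KT)\gtrsim1$. Fix the shift, the parity and an idle slot $k$. Only frozen blocks contribute to $y_k$.

The number of frozen blocks inside $\{1,\dots,n\}$ with value in the middle half of this slot is binomial, with mean at least $\mu/8$. By the Paley–Zygmund inequality, it is at least $\mu/16$ with probability at least a constant $c_1>0$. The number of frozen blocks of the stretch with value in the slot has mean at most $2\mu$, so it exceeds $4\mu/c_1$ with probability at most $c_1/2$. By (5), with probability at least $c_1/2$,
$$|y_k|^2\ge\mu T/16\qquad\text{and}\qquad y_k^t\Sigma^{-1}y_k\lesssim\mu T^\gamma .$$

Take for $\delta^2$ a small multiple of $\min((KM)^{-2s},\mu^{-1}T^{-\gamma})$. There are $K$ idle slots, so the expectation of (6) is $\gtrsim\delta^2K\mu T/n=\delta^2w$. This is the claimed bound. $\square$

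### A.2 Proof of the lower bounds in Theorems 3.1 and 3.2

The choice $T=M=w=1$ gives an i.i.d. uniform design. With $K=\lceil n^{1/(2s+1)}\rceil$, Lemma A.2 gives the bound $n^{-2s/(2s+1)}$. By (5) with one block of length $n$, two constant functions differing by a small multiple of $n^{-\gamma/2}$ give laws at total variation distance at most $1/2$. This yields the bound $n^{-\gamma}$. It remains to treat the cases where the exponent is smaller than $\theta_0$.

We specify real parameters below and then adjust them. Round $T$ down to a power of two, round $K$ up, and replace $M$ by $M_0\lceil M\rceil$ for a large fixed integer $M_0$. For Theorem 3.1, also divide $w$ by two. These changes affect Lemma A.2 only through constants. By Lemma A.1, the factor $M_0$ makes the constants in the bounds on $\alpha(k)$ and $\rho(k)$ smaller than $A$.

**Theorem 3.1.** For real $m,T\ge1$, write
$$v=m^{2s+1}T^{1-\gamma}/n,\qquad p=\min(1,mn^{-b}). \tag{7}$$
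With $m=n^x$ and $T=n^t$, the definition of $\tau$ becomes
$$n^{-\tau}=\max_{1\le T\le m^{2s/\gamma}}m^{-2s}\min\big(1,\ v,\ \sqrt{vpT^{-b}}\big). \tag{8}$$
Take a maximizer $(m,T)$, the corresponding $p$, and
$$w=\min\big(1,v,\sqrt{vpT^{-b}}\big),\qquad M=v/w\ge1,\qquad K=m/M .$$
Then $w(KM)^{-2s}=KT^{1-\gamma}/n=n^{-\tau}$ and $KT=nwT^\gamma m^{-2s}\le nw$.

Since $T^\gamma\le m^{2s}\le n^\tau$ and $\tau<\gamma$, we have $T=o(n)$ and $K=n^{1-\tau}T^{\gamma-1}\ge1$. Finally, $w/(pM)=w^2/(pv)\le T^{-b}$ and $p/(KM)\le n^{-b}$. Lemma A.1 gives $\rho(k)\le Ak^{-b}$, and Lemma A.2 gives the bound $n^{-\tau}$.

**Theorem 3.2.** Take $p=0$. If $\theta_\alpha(a)=\theta_1(a)$, choose
$$T=n^{2s/(2s(1+a)+\gamma)},\qquad w=T^{-a},\qquad M=1,\qquad K=T^{\gamma/(2s)}.$$
If $\theta_\alpha(a)=\theta_2(a)<\theta_0$, then $a<2$, and we choose
$$T=n^{\theta_2(a)/\gamma},\qquad w=1,\qquad M=T^{a/2},\qquad K=n/T .$$
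In both cases $T=o(n)$, $wM^{-2}=T^{-a}$, $KT=nw$ and $(KM)^{2s}=T^\gamma$. Hence $\alpha(k)\le Ak^{-a}$, and the risk is $\gtrsim wT^{-\gamma}=n^{-\theta_\alpha(a)}$. $\square$

### A.3 The estimator and a reduction to counting

We use bias–variance optimal linear weights, as in Sacks and Ylvisaker (1978) and Donoho (1994). Put $G(k)=(1+|k|)^{-\gamma}$, which is positive definite by Pólya's criterion, and $\mathcal E(W)=\sum_{j,k}|W_jW_k|G(j-k)$. Let
$$R_i(s)=\min_W\Big\{\Big(\sum_j|W_j|\,|X_j-X_i|^s\Big)^2+\mathcal E(W)\Big\}.$$
The minimum is over $W\in\mathbb R^n$ such that $\sum_jW_jP(X_j)=P(X_i)$ for all $P$ in the space $\mathcal P$ of polynomials of degree at most $r$. Set $\tilde f_s(X_i)=\sum_jW_jY_j$ for a measurably chosen minimizer.

The $i$-th unit vector is admissible, so $R_i(s)\le1$. By Taylor's formula and (2), for $f^*\in\mathcal H_s(L)$ and $0<s'\le s$,
$$\mathbb E\big[(\tilde f_{s'}(X_i)-f^*(X_i))^2\mid\mathbf X_n\big]\le(L^2+c)R_i(s'). \tag{9}$$

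**Adaptation.** We select $s$ by the method of Lepski (1990). The function $\bar R(s)=n^{-1}\sum_iR_i(s)$ is nonincreasing. On the grid of multiples of $1/\log n$ in $(0,r+1]$, let $\hat s$ be the largest $s'$ such that
$$\|\tilde f_{s'}-\tilde f_{s''}\|_n\le2(\log n)\bar R(s'')^{1/2}\quad\text{for all grid points } s''\le s'.$$
Our estimator is $\tilde f_{\hat s}$. Let $s_*$ be the largest grid point not exceeding $s$.

By (9) and Gaussian tails, with probability at least $1-n^{-2}$ we have $\|\tilde f_{s'}-f^*\|_n\le(\log n)\bar R(s')^{1/2}$ for all grid points $s'\le s_*$. On this event $\hat s\ge s_*$, and the error of $\tilde f_{\hat s}$ is at most $3(\log n)\bar R(s_*)^{1/2}$. In all cases, $\tilde f_{\hat s}$ is within $2\log n$ of the first estimator of the grid, whose error has a bounded fourth moment. So the complementary event contributes $O(1/n)$ to the risk.

For $d\in[0,1]$, comparing $d$ with $n^{-4/s}$ gives $d^{s_*}\le e^{4/s}d^s+n^{-2}$. Minimizers satisfy $\sum_jW_j^2\le1$, hence $\sum_j|W_j|\le\sqrt n$. Therefore $\bar R(s_*)\lesssim\bar R(s)+n^{-3}$, and the risk of $\tilde f_{\hat s}$ is $\preceq\mathbb E\bar R(s)+1/n$.

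**Levels.** Let $\theta\le\theta_0$ be the exponent to be proved. A *level* is a power of two $m\ge1$ with $m^{2s}\le n^\theta/\log n$. Put
$$U_m=\{i:R_i(s)>4(r+2)^2m^{-2s}\},\qquad u_m=\mathbb E|U_m|/n .$$
The set $U_1$ is empty. Considering for each $i$ the first level at which $i\in U_m$, we get $\mathbb E\bar R(s)\lesssim n^{-\theta}\log n+\sum_mm^{-2s}u_m$. It therefore suffices to prove, at every level, that
$$u_m\preceq m^{2s}n^{-\theta}. \tag{10}$$
We fix a level $m$, and let $T_m$ be the largest power of two not exceeding $m^{2s/\gamma}$. Sums and maxima over $T$ run over the powers of two $T\le T_m$. The quantities $v$ and $p$ are as in (7).

**Uniform variables.** Let $F$ be the distribution function of $X_1$, and let
$$V_i=F(X_i-)+\zeta_i\big(F(X_i)-F(X_i-)\big),$$
with $\zeta_i$ i.i.d. uniform and independent of the design. Then $V_i$ is uniform and $X_i=F^{-1}(V_i)$ almost surely (Rüschendorf, 2009). For every interval $J\subset(0,1)$ and $k\ge1$,
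$$|\mathrm{Cov}(\mathbf 1_J(V_1),\mathbf 1_J(V_{k+1}))|\le18\min(\alpha(k),|J|\rho(k)). \tag{11}$$

To see this, note that the covariance equals $\Gamma(h)=\mathrm{Cov}(h(X_1),h(X_{k+1}))$, where $h(X_1)=\mathbb P(V_1\in J\mid X_1)$. We can write $h=\sum_{j=1}^3\lambda_j\mathbf 1_{I_j}$, with adjacent, possibly degenerate intervals $I_j$, $\lambda_2=1$ and $\lambda_1,\lambda_3\in[0,1]$. By polarization, the symmetric bilinear form of $\Gamma$ at $(\mathbf 1_{I_j},\mathbf 1_{I_l})$ is half a signed sum of at most four terms $\Gamma(\mathbf 1_{I'})$. Each $I'$ is an interval inside the union $I_{jl}$ of the intervals from $I_j$ to $I_l$. Since $\lambda_j\lambda_l\mathbb P(X_1\in I_{jl})\le\mathbb Eh(X_1)=|J|$, (11) follows.

Let $A_J=\{i\le n:V_i\in J\}$. From now on, a *block of length $T$* is a set $B=\{jT+1,\dots,(j+1)T\}$. Put $N_B(J)=|A_J\cap B|$ and
$$\Delta_T(J)=\sum_{B\text{ of length }T}\big(N_B(J)-\mathbb EN_B(J)\big)^2 .$$
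For $a,b\le1$ and any integer $T\le n$, (11) gives
$$\mathbb E\Delta_T(J)\preceq nT^{1-a}\ \text{ on }\mathcal D_\alpha(a),\qquad\mathbb E\Delta_T(J)\preceq n|J|T^{1-b}\ \text{ on }\mathcal D_\rho(b). \tag{12}$$

The *cells* are the intervals of the common refinement of two partitions of $(0,1)$: the regular partition of size $m$, and the preimage under $F^{-1}$ of the regular partition of $I$ of size $m$. There are at most $2m$ cells, and we discard those of length zero. Each cell $Q$ has $|Q|\le1/m$, and $|X_i-X_j|\le1/m$ for $i,j\in A_Q$.

**Thin sets.** Call a nonempty set $S\subset\{1,\dots,n\}$ *spread* if $\mathcal E(\mathbf 1_S/|S|)\le3m^{-2s}$. Call a set *thin* if it has no spread subset. Write $\|P\|_S=|S|^{-1}\sum_{j\in S}|P(X_j)|$.

**Lemma A.3.** *Let $Q$ be a cell.*

1. *Let $i\in A_Q$ and let $S_1,\dots,S_k\subset A_Q$ be spread. If $|P(X_i)|\le(r+2)\max_l\|P\|_{S_l}$ for all $P\in\mathcal P$, then $i\notin U_m$.*
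2. *The set $U_m\cap A_Q$ is thin.*

*Proof.* Let $\mathcal W$ be the convex hull of the vectors $W$ such that $|W|\le\mathbf 1_{S_l}/|S_l|$ coordinatewise for some $l$. Every $W\in\mathcal W$ is supported in $A_Q$ and has $\sum_j|W_j|\le1$. Since $G$ is positive and positive definite, also $\mathcal E(W)\le3m^{-2s}$.

The linear forms $P\mapsto\sum_jW_jP(X_j)$, for $W\in(r+2)\mathcal W$, form a compact convex set with support function $(r+2)\max_l\|P\|_{S_l}$. By separation, this set contains evaluation at $X_i$. Hence $R_i(s)\le4(r+2)^2m^{-2s}$, which proves Item 1.

For Item 2 we use an Auerbach basis, as in the sampling theory of $\ell_1$ regression (Dasgupta et al., 2009). Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $S\subset A_Q$ be spread, and take such a basis $P_1,\dots,P_d$, $d\le r+1$, of the restrictions of $\mathcal P$ to $(X_j)_{j\in S}$ with the norm $\|\cdot\|_S$.

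By averaging, some $i\in S$ has $\sum_k|P_k(X_i)|\le d$. Then $|P(X_i)|\le(r+1)\|P\|_S$ for all $P$, so $i\notin U_m$ by Item 1. Thus $U_m\cap A_Q$ contains no spread set. $\square$

The next lemma is a discrete form of Frostman's comparison between capacity and Hausdorff content (Mattila, 1995, Chapter 8).

**Lemma A.4.** *A thin set is covered by disjoint blocks $B$, whose lengths are powers of two at most $T_m$, such that $\sum_B|B|^\gamma\lesssim m^{2s}\log n$.*

*Proof.* Let $U$ be thin and nonempty. Choose a maximal $S\subset U$ such that $|S\cap B|\le\lceil|B|^\gamma\rceil$ for all these blocks. Fix $i\in S$. The indices $j\in S$ with $T/2<1+|i-j|\le T$ lie in three blocks of length $T$, so they contribute at most $12$ to $\sum_{j\in S}G(i-j)$. For $|i-j|\ge T_m$ we have $G(i-j)\le2m^{-2s}$. Since $S$ is not spread,
$$3m^{-2s}<2m^{-2s}+12(1+\log_2T_m)/|S|,$$
and so $|S|\lesssim m^{2s}\log n$.

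By maximality, every point of $U$ lies in a block with $|S\cap B|=\lceil|B|^\gamma\rceil$. For a point of $S$, its singleton is such a block. The maximal blocks with this property are disjoint, and they satisfy $\sum|B|^\gamma\le|S|$. $\square$

Such a cover has at most $k_T=Cm^{2s}T^{-\gamma}\log n$ blocks of length $T$. Its total length is at most $\Lambda=Cm^{2s/\gamma}\log n$. Since $m^{2s}\le n^\gamma/\log n$ and $\gamma<1$,
$$\Lambda\le n/4,\qquad\Lambda/n\preceq m^{2s}n^{-\gamma},\qquad mTk_T/n\preceq v. \tag{13}$$

### A.4 Proof of the upper bound in Theorem 3.1

Nothing is assumed about $F$, so we need a way to interpolate between intervals that does not depend on their geometry. Let $\mathcal F=\{P\circ F^{-1}:P\in\mathcal P\}$. In a finite family $\mathcal G$ of disjoint nonempty intervals of $(0,1)$, call $H\in\mathcal G$ *dominated* if
$$\sup_H|g|\le(r+2)\max_{J\in\mathcal G}\inf_J|g|\qquad\text{for all }g\in\mathcal F .$$

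**Lemma A.5.** *At most $C_r=(r+1)(4r+3)$ members of $\mathcal G$ are not dominated.*

*Proof.* For each undominated $H$, choose $z_H\in H$ and $g_H\in\mathcal F$ such that $g_H(z_H)=1$ and $\inf_J|g_H|<1/(r+2)$ for all $J\in\mathcal G$. Because $F^{-1}$ is monotone, the set $\{|g_H|\ge1/(r+2)\}$ is a union of at most $r+1$ intervals. None of these contains a member of $\mathcal G$, so each meets at most two members. Hence $|g_H(z_{H'})|\ge1/(r+2)$ for at most $2r+1$ undominated $H'\ne H$.

Join such pairs by an edge. The resulting graph has average degree at most $4r+2$. If it has more than $C_r$ vertices, Turán's theorem gives an independent set of size $r+2$. On this set, the matrix $(g_H(z_{H'}))$ is strictly diagonally dominant, hence invertible. This contradicts $\dim\mathcal F\le r+1$. $\square$

For each cell $Q$, start from $\mathcal G_0=\{Q\}$. Keep the dominated members of $\mathcal G_j$ as *pieces*, and call the members of $\mathcal G_j$ their *witnesses*. Halve the other members to form $\mathcal G_{j+1}$. Stop when the common length is at most $1/n$, and call the remaining intervals *leftovers*.

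Each generation has at most $2C_r$ members. So there are $O(m\log n)$ pieces in all, and the leftovers contribute $O(m/n)$ to $u_m$. This decomposition is deterministic.

For an interval $J$ and a thin set $U\subset A_J$, Lemma A.4 and the Cauchy–Schwarz inequality give
$$|U|\le|J|\Lambda+\sum_T\min\big(Tk_T,\sqrt{k_T\Delta_T(J)}\big). \tag{14}$$

Fix a piece $H$, and put $\ell=n|H|\le n/m$. Let $\Omega_H$ be the event that $A_J$ is thin for some witness $J$. Outside $\Omega_H$, each $A_J$ contains a spread set $S_J$, and $\inf_J|P\circ F^{-1}|\le\|P\|_{S_J}$. Domination and Item 1 of Lemma A.3 then give $U_m\cap A_H=\emptyset$.

A witness $J$ has the same length as $H$. If $A_J$ is thin, then by (13) and (14), either $|A_J|\le\ell/2$ or $\sum_T\sqrt{k_T\Delta_T(J)}\ge\ell/4$. Chebyshev's inequality and (12) yield
$$\ell\,\mathbb P(\Omega_H)\preceq n^{1-b}+\max_Tm^{2s}T^{1-b-\gamma}.$$
The last maximum is at most $n^{1-b}$ if $b+\gamma\le1$, and it equals $m^{2s}$ otherwise. Since also $\ell\le n/m$, and $\min(n/m,n^{1-b})=pn/m$, we obtain
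$$\ell\,\mathbb P(\Omega_H)\preceq pn/m+m^{2s}\mathbf 1_{b+\gamma>1}.$$
By Cauchy–Schwarz and (12) again,
$$\mathbb E\Big[\mathbf 1_{\Omega_H}\sqrt{k_T\Delta_T(H)}\Big]\preceq\sqrt{m^{2s}T^{1-b-\gamma}\,\ell\,\mathbb P(\Omega_H)}\preceq\frac nm\sqrt{vpT^{-b}}+m^{2s}.$$

Apply (14) on $\Omega_H$ to the thin set $U_m\cap A_H$, and sum over the pieces. Using (13) and $u_m\le1$, we get
$$u_m\preceq m^{2s}n^{-\gamma}+\frac{m^{2s+1}}n+\max_T\min\big(1,v,\sqrt{vpT^{-b}}\big).$$
Here $m/n\le n^{-2s/(2s+1)}$, and the last term is at most $m^{2s}n^{-\tau}$ by (8). This proves (10) with $\theta=\theta_\rho(b)$. $\square$

### A.5 Proof of the upper bound in Theorem 3.2 and of Remark 3.1

The exponent $\theta_1(a)$ increases with $a$, and $\theta_1(\gamma)$ is the harmonic mean of $\gamma$ and $2s/(2s+1)$. Hence $\theta_1(a)\ge\theta_0$ for $a\ge\gamma$. It follows that $\theta_\alpha(2)=\theta_0$, and that $\theta_\alpha(1)=\theta_0$ when $\gamma\ge1/2$. The classes are nested, so the two cases below suffice. Put $\theta=\theta_\alpha(a)$.

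**Case $a\le1$.** Cover each set $U_m\cap A_Q$ as in Lemma A.4. Let $\mathcal N_T$ be the sum of $N_B(Q)$ over the cells $Q$ and the blocks $B$ of length $T$ in their covers. Then $|U_m|\le\sum_T\mathcal N_T$. There are at most $2mk_T$ pairs $(Q,B)$, so $\mathcal N_T/n\preceq v$.

Let $d\le m$ be a power of two. Each cell lies in an interval $J$ of the regular partition of size $d$. If $N_B(J)>2T/d$, then $N_B(J)\le(2d/T)(N_B(J)-\mathbb EN_B(J))^2$. Separating the pairs for which this happens gives
$$\mathcal N_T\le2mk_T\frac{2T}d+\frac{2d}T\sum_J\Delta_T(J). \tag{15}$$
By (12), $\mathbb E\mathcal N_T/n\preceq v/d+d^2T^{-a}$. If $vT^a\ge1$, take $d\asymp\min(m,(vT^a)^{1/3})$. Otherwise, use the bound $v\le(v^2T^{-a})^{1/3}$. We obtain
$$u_m\preceq\max_T\Big\{\frac vm+\min\big(1,v,(v^2T^{-a})^{1/3}\big)\Big\}.$$

The first term is at most $m^{2s}n^{-\gamma}$, because $T\le n$. Bound the minimum by a geometric mean, with weights $(1-3\theta/2,\,0,\,3\theta/2)$ if $\theta\le2/3$ and $(0,\,3\theta-2,\,3-3\theta)$ otherwise. This gives $v^\theta T^{-a\min(\theta/2,1-\theta)}$. Since $\theta(2s+1)\le2s$ and $m\ge T^{\gamma/(2s)}$,
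$$v^\theta\le m^{2s}n^{-\theta}\,T^{\theta(1+\gamma/(2s))-\gamma}. \tag{16}$$
The inequalities $\theta\le\theta_2(a)$ and $\theta\le\theta_1(a)$ say exactly that the exponent of $T$ in (16) is at most $a\theta/2$ and $a(1-\theta)$ respectively. This proves (10).

**Case $1<a\le2$ and $\gamma<1/2$.** A thin set $U$ satisfies
$$m^{-2s}|U|^2\le\sum_{i,j\in U,\ |i-j|<T_m}G(i-j),$$
because $G\le2m^{-2s}$ at the other lags. By Lemma A.3 and Cauchy–Schwarz over the cells,
$$|U_m|^2\le2m^{2s+1}\sum_{|i-j|<T_m}G(i-j)\,\mathbf 1\{V_i\text{ and }V_j\text{ lie in the same cell}\}.$$
For $k=|i-j|\ge1$ and any power of two $d\le m$, (11) bounds the probability of the last event by $1/d+18d\,\alpha(k)$. For $T\le k<2T$, choose $d\asymp\min(m,T^{a/2})$. Summing over the lags gives
$$u_m^2\preceq\max_Tv\,\big(m^{-1}+T^{-a/2}\big),$$
where the diagonal is absorbed in the term $T=1$.

Now $v/m\le m^{2s/\gamma}/n$. The quantity $vT^{-a/2}$ is monotone in $T$, so it is at most $\max(m^{2s+1},m^{2s/\theta_2(a)})/n$. All these terms are at most $m^{2s/\theta}/n\le1$. Since $\theta<1/2$,
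$$u_m\preceq(m^{2s/\theta}/n)^{1/2}\le(m^{2s/\theta}/n)^\theta=m^{2s}n^{-\theta}.\qquad\square$$

**Remark 3.1.** Give independent random signs to the intervals $J$ of the regular partition of size $d$. This writes $\sum_J\mathrm{Cov}(\mathbf 1_J(V_1),\mathbf 1_J(V_{k+1}))$ as an average of covariances of functions of $X_1$ and $X_{k+1}$ bounded by one. The sum is therefore at most four times the strong mixing coefficient, and $\sum_J\mathbb E\Delta_T(J)\lesssim n$.

Now (15) gives $\mathbb E\mathcal N_T/n\preceq v/d+d/T$. Arguing as in the first case with $\theta=\theta_0$, we are left with
$$\min\big(1,v,\sqrt{v/T}\big)\le v^\theta T^{-\min(\theta,1-\theta)}.$$
The exponent of $T$ in (16) is at most $\theta$ because $\theta\le2s$, and at most $1-\theta$ because $\theta\le\theta_1(1)$. So (10) holds. $\square$

### A.6 Proof of Corollary 3.1

For $b=1$ we have $e_3\ge1-x$, and $\max(2sx,1-x)\ge2s/(2s+1)$. This proves Item 1.

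On the line $(2s+1)x+(1-\gamma+b)t=1$, with $x\ge b$ and $t\ge0$,
$$e_1\le e_2=e_3=\frac{2s-(2s(1-\gamma)-b)t}{2s+1}.$$
Under the assumption of Item 2, small $t>0$ gives admissible points with $x\ge b$. This proves Item 2 and the necessity in Item 3.

Let $s=1$ and $\gamma\ge2/3$. If $b\ge1/3$, then $e_3\ge2/3$. If $b\ge2(1-\gamma)$, then $(e_2+2e_3)/3\ge2/3$. This completes Item 3.

For Item 4, the point $(x,t)=(1/4,5/9)$ is admissible and has value $23/36$. Conversely,
$$\frac{e_2+8e_3}9=\frac{5+4\max(x,1/4)-x}9\ge\frac{23}{36}.\qquad\square$$

### A.7 Proof of Corollary 3.2

Build $\tilde f_s$ from the $n(\mathbf X)$ observations falling in $I$. Sections A.3 and A.5 apply unchanged with cells partitioning the interval $\{u:F^{-1}(u)\in I\}$. They give $\mathbb E\sum_{i:X_i\in I}R_i(s)\preceq n^{1-\theta_\alpha(a)}$. Since $R_i(s)\le1$, the risk is $\preceq n^{-\theta_\alpha(a)}+\mathbb P(n(\mathbf X)\le n/4)$. By Chebyshev's inequality, this probability is $\preceq n^{-\min(a,1)}$.

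For the lower bound, only the term $n^{-a}$ remains. Use independent stretches of length $N$ with a uniform shift, each being *exceptional* with probability $w=\min(A,1/2)N^{-a}$. In an ordinary stretch the $X_i$ are i.i.d. uniform on $I$. In an exceptional one they are i.i.d., equal to $0$ with probability $1/n$ and to $2$ otherwise.

Then $\alpha(k)\le w\mathbf 1_{k<N}\le Ak^{-a}$ and $\mathbb P(n(\mathbf X)=1)\gtrsim n^{-a}$. On this event, take fractional errors and apply (5) with $T=1$. For a small constant $\delta$, the functions $0$ and $\delta\mathbf 1_I$ give laws at total variation distance at most $1/2$. The conditional Bayes risk is therefore bounded below by a positive constant. $\square$

### A.8 Proof of Corollary 3.3

For each large $j$, take the stretch of length $2^j$ defined in Section A.2 for $n=2^{j-1}$. In Item 1 we use $(x,t)=(1/4,5/9)$, so that $p=1$. In Item 2 we use the parameters for $\theta_2(1)$, so that $w=1$. In both cases every coordinate of every stretch is uniform.

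Concatenate independent stretches whose types $j$ are i.i.d., with probabilities proportional to $j^{-2}2^{-j}$. The mean length is finite, so the process has a stationary version. This version is ergodic, being a factor of a tower over an i.i.d. sequence. The stretch containing time $1$ has type $j$ with probability proportional to $j^{-2}$.

Given the positions and types of the stretches, all marginals are uniform and different stretches are independent. Covariances are therefore averages of those bounded in Lemma A.1. This gives $\rho(k)\le Ak^{-1/4}$ in Item 1. In Item 2 the bound for each type has sum at most $TwM^{-2}\le1$ over $k\ge1$, so $\sum_k\alpha(k)<\infty$.

Let $2^{j-2}<n\le2^{j-1}$. With probability $\gtrsim j^{-2}$, the set $\{1,\dots,n\}$ lies in one stretch of type $j$. Lemma A.2 on this event gives both lower bounds. $\square$

### A.9 Proof of Theorem 4.1 and Corollary 4.1

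In this section $Q$ runs over the regular partition of $I$ of size $m$. The quantities $A_Q$, $N_B(Q)$ and $\Delta_T(Q)$ are defined with $X_i$ in place of $V_i$. With $p_Q=\mathbb P(X_1\in Q)$ and $b<1$, we have $\mathbb E\Delta_T(Q)\lesssim np_QT^{1-b}$ for $T\le n$. Moreover, omitting empty cells,
$$\mathcal V(m)=\frac1n\,\mathbb E\sum_Q\frac1{|A_Q|}\sum_{i,j\in A_Q}\mathrm{Cov}(\varepsilon_i,\varepsilon_j\mid\mathbf X_n). \tag{17}$$
Let $T_0$ be the power of two with $T_0\le(n/m)^{1/(1+b)}<2T_0$.

**Upper bound.** The lags below $T_0$ contribute $O(T_0^{1-\gamma})$ to the term of each cell. For a given $i$, the number of $j\in A_Q$ with $T\le|i-j|<2T$ is at most
$$5\max_BN_B(Q)\le5\big(Tp_Q+\sqrt{\Delta_T(Q)}\big).$$
Sum over the powers of two $T\in[T_0,n]$, and use $\sum_Q\sqrt{p_Q}\le\sqrt m$. Since $\gamma>(1-b)/2$,
$$\mathcal V(m)\lesssim\frac mnT_0^{1-\gamma}+n^{-\gamma}+\sqrt{\frac mn}\,T_0^{(1-b)/2-\gamma}\lesssim\Big(\frac mn\Big)^{\frac{b+\gamma}{1+b}}+n^{-\gamma}.$$

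**Lower bound.** The space $S_m$ contains the constants, so $\mathcal V(m)\gtrsim n^{-\gamma}$ for every design. Now use the design of Section A.1 with
$$p=1,\qquad T=T_0,\qquad w=T_0^{-b}/2,\qquad K=\lceil n^b\rceil,\qquad M=\lceil7/A\rceil .$$
Lemma A.1 gives $\rho(k)\le Ak^{-b}$. Assume that $m\ge8KM$. Condition on the parity and on a shift that places the sample in one stretch.

At least $m/4$ cells have the form $Q=(j+Q')/M$, where $Q'$ is an interval of length $M/m$ inside an idle slot. Each block is independently frozen at a point of $Q'$ with probability $wM/m$, and $(n/T_0)wM/m\asymp1$. So, with probability bounded below, exactly one block meeting the sample has this property, and it lies inside the sample.

On this event $A_Q$ is a subset of that block, with mean size $T_0/M$. All covariances within the block are $\gtrsim T_0^{-\gamma}$. Every term of (17) is nonnegative, so
$$\mathcal V(m)\gtrsim\frac mnT_0^{1-\gamma}\asymp\Big(\frac mn\Big)^{\frac{b+\gamma}{1+b}}.$$

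**Corollary 4.1.** When $f^*=0$, the definition of $\hat m$ and Pythagoras' theorem give, for every $m$,
$$\|\hat f_{\hat m}\|_n^2\ge\|\mathrm{Proj}_{S_m}(\varepsilon)\|_n^2-\mathrm{pen}(m).$$
Take $m=\lfloor\delta n\rfloor$ and the design just constructed. The limit inferior of the risk is at least $c_1\delta^{(b+\gamma)/(1+b)}-\kappa_1\delta$, where $c_1>0$ does not depend on $\delta$. This is positive for small $\delta$, because $(b+\gamma)/(1+b)<1$. $\square$
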